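\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{The optimal rate for estimating the memory of heavy-tailed fractional L\'evy noise from its sample autocorrelations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the memory parameter of a fractional L\'evy noise with tail index $\alpha\in(2,4)$ can be recovered from its sample autocorrelations. We construct an asymptotically normal estimator with error of order $N^{-1/2}(\log N/\log\log N)^{3/2}$. If the driving process has a Gaussian part, we show that this order is optimal among all functions of the first $N^{\eta}$ sample autocorrelations, for some $\eta>0$. In particular, the rate $N^{-1/2}$ of the discrete-time theory is then out of reach.
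\end{abstract}

\section{Introduction}
For a centred stationary sequence $(X_t)_{t\in\Z}$ with autocovariance $\gamma$ and autocorrelation $\rho$, put
\[\hat\gamma_N(h):=\frac1N\sum_{t=1}^NX_tX_{t+|h|},\qquad \hat\rho_N(h):=\frac{\hat\gamma_N(h)}{\hat\gamma_N(0)},\qquad h\in\Z.\]
If $X$ is a discrete-time moving average of i.i.d.\ variables, one large innovation changes $\hat\gamma_N$ essentially by a multiple of $\gamma$. Without a fourth moment this leads to stable limits, see Davis and Resnick \cite{DR} and Horv\'ath and Kokoszka \cite{HK}, but the stable term cancels in $\hat\rho_N$. For example, Theorem 7.2.2 in \cite{BD}, applied to the differences of an ARFIMA$(0,d,0)$ process, gives a $\sqrt N$-consistent estimator of $d$ as soon as the variance is finite.

The continuous-time counterpart of this process is fractional L\'evy noise, see Marquardt \cite{Mar}. Given a non-zero centred two-sided L\'evy process $L$ with finite variance and $d\in(0,\frac12)$, it is, up to a constant factor,
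\begin{equation}\label{model}X_t=X^d_t:=\int_{-\infty}^\infty f_d(t-s)\,dL_s,\qquad f(t)=f_d(t):=t_+^d-(t-1)_+^d.\end{equation}
For $\E[L_1^4]<\infty$, Cohen and Lindner \cite{CL} estimated $d$ from sample autocorrelations at rate $N^{-1/2}$, and Nielsen and Pedersen \cite{NP} treated general quadratic forms. Spangenberg \cite{Sp} considered symmetric pure jump noise with tail index $\alpha\in(2,4)$. He obtained a Rosenblatt limit for $\hat\gamma_N-\gamma$ on the scale $N^{2d-1}$ if $d>\frac1\alpha$. If $d<\frac1\alpha$, the scale is $N^{2/\alpha-1}$ up to a slowly varying factor, and the limit at lag $h$ is the integral of
\[G_h(s):=\sum_{i\in\Z}f(i+s)f(i+h+s)\]
against a stable process on $[0,1]$. The variable $s$ records where a large jump falls between two sampling times. Since $G_h/G_0$ depends on $s$, the stable term survives in $\hat\rho_N$. The same mechanism appears for periodic moving averages in \cite{AM} and for infinite variance in \cite{RSX,Dra,FM}.

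These results describe fixed statistics. We ask instead how much the sample autocorrelations, taken together, reveal about $d$. We are not aware of earlier work on this question for heavy-tailed L\'evy noise. The answer is the rate
\[r_N:=\frac1{\sqrt N}\Big(\frac{\log N}{\log\log N}\Big)^{3/2},\]
which depends neither on $d$ nor on $\alpha$ and improves on both rates of \cite{Sp} by a power of $N$.

In section 2 we construct an estimator that attains $r_N$. Its limit is normal, with a variance that does not depend on $L$. In section 3 we prove that parameters at distance $o(r_N)$ give asymptotically the same law to polynomially many sample autocorrelations, provided $L$ has heavy tails and a Gaussian part. Section 4 contains the resulting minimax statement and comments on the assumptions.

Several ingredients are borrowed. Ratios of quadratic variations at different scales are classical, see Istas and Lang \cite{IL}. The cancellation of the Rosenblatt term in differences of sample autocovariances is due to Hosking \cite{Hos}. Combining many scales to remove a nuisance term is the idea of Richardson extrapolation, compare also Zhang \cite{Zh}. Polynomial approximation governs logarithmic minimax rates in other problems as well, see \cite{LNS}.

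We use the following notation. We put $a:=d+1$ and, as $\hat\rho_N$ is scale invariant, assume $\Var(L_1)=1$. The Gaussian variance and the L\'evy measure of $L$ are $\sigma_0^2$ and $\nu$. Constants $c,C>0$ may change from line to line and may depend on $d$ and $L$. We have $\rho(h)=\frac12(|h+1|^{2d+1}-2|h|^{2d+1}+|h-1|^{2d+1})$ and $\gamma(h)=\int_{-\pi}^\pi\cos(h\lambda)g(\lambda)\,d\lambda$, where
\[g(\lambda)=(1-\cos\lambda)S(\lambda),\qquad S(\lambda):=\frac{\Gamma(a)^2}{\pi}\sum_{j\in\Z}|\lambda+2\pi j|^{-2a}.\]
For an even sequence $\beta$ and $h\geq1$ let $\Sigma\beta(h):=\sum_{|j|<h}(h-|j|)\beta(j)$. The map $\Sigma$ is injective. It sends $\rho$ to $h^{2d+1}$, the sequence $\cos(j\lambda)$ to $(1-\cos h\lambda)/(1-\cos\lambda)$, and the sequence $G_j(s)$ to
\[V_h(s):=\sum_{i\in\Z}\big((i+s+h)_+^d-(i+s)_+^d\big)^2.\]
The function $V_h$ is continuous and $1$-periodic with mean $\gamma(0)h^{2d+1}$.

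\section{Theorem for an asymptotically normal estimator}
Let $\Lambda$ be the absolute constant from Lemma \ref{weights} below, and put
\[m:=\Big\lceil\frac{\log N}{\log\log N}\Big\rceil,\quad n:=4m+1,\quad T:=\Lambda n^3,\quad h_j:=\Big\lfloor\frac T{j^2}\Big\rfloor,\quad x_j:=\frac T{h_j}\]
for $j=1,\dots,n$. Define
\[\phi(y)=\phi_d(y):=\frac1{\Gamma(a)}\int_0^\infty t^d(1-ity)^de^{-t}\,dt,\qquad b_j^0:=x_j\prod_{k\neq j}\frac{x_k}{x_k-x_j},\]
and let $b(d)\in\R^n$ be the solution of the linear system
\begin{equation}\label{system}
\sum_{j=1}^nb_j\phi_d\Big(\frac1{2\pi lh_j}\Big)=0\ \ (1\le l\le m),\qquad\sum_{j=1}^n(b_j-b_j^0)x_j^k=0\ \ (2m\le k<n).
\end{equation}
For $e\in(0,\frac12)$ let $v_j(e):=b_j(e)x_j^e$, and define
\[Q(h):=\Sigma\hat\gamma_N(4h)-5\Sigma\hat\gamma_N(2h)+4\Sigma\hat\gamma_N(h),\]
\[F(e):=\frac12\log_2\frac{\sum_jv_j(e)Q(2h_j)}{\sum_jv_j(e)Q(h_j)}-\frac12.\]
We start from the estimator $\hat d^{(0)}:=\frac12\log_2(1+\hat\rho_N(1))$ of \cite{CL}, iterate $\hat d^{(k+1)}:=F(\hat d^{(k)})$, and set $\hat d_N:=\hat d^{(n)}$. If an iterate is undefined or leaves $(0,\frac12)$, we set $\hat d_N:=\frac14$. Thus $\hat d_N$ is a function of $\hat\rho_N(1),\dots,\hat\rho_N(8T)$ and uses no knowledge of $L$.

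\begin{theorem}\label{upper}
Let $X$ be given by (\ref{model}) with $d\in(0,\frac12)$, and assume $\E|L_1|^p<\infty$ for some $p>2$. Then
\[\sqrt{N/T}\,(\hat d_N-d)\stackrel{d}{\rightarrow}N(0,\tau_d^2)\mbox{ as }N\to\infty,\]
where $\sqrt{T/N}\sim8\sqrt\Lambda\,r_N$, and $\tau_d^2\in(0,\infty)$ is given by (\ref{tau}) and depends only on $d$. Moreover, $(\hat d_N-d)/r_N$ is bounded in probability, uniformly for $d$ in compact subsets of $(0,\frac12)$.
\end{theorem}

The proof has an analytic and a probabilistic half. The first two lemmas show that the weights make the statistic insensitive to the position of a jump. The next three deal with the remaining fluctuations. All bounds in this section hold uniformly for $d$ in compact subsets of $(0,\frac12)$.

\begin{lemma}\label{fourier}
For integers $h\ge1$, $l\neq0$ and $z=2\pi il$,
\begin{equation}\label{Vhat}\int_0^1V_h(s)e^{-zs}\,ds=2\Gamma(2d+1)z^{-2d-1}-2\Gamma(a)z^{-a}h^d\phi\Big(\frac1{2\pi lh}\Big).\end{equation}
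Further, $\phi^{(k)}(0)/k!=(-i)^kc_k$ with real $c_k$. Here $c_0=1$, and for $k\geq1$
\begin{equation}\label{ck}\frac d2(k-1)!\le|c_k|=\sup_{y\in\R}\frac{|\phi^{(k)}(y)|}{k!}\le2d(k-1)!.\end{equation}
\end{lemma}
\begin{proof}
The left side of (\ref{Vhat}) equals $\int_\R((x+h)_+^d-x_+^d)^2e^{-zx}\,dx$. For real $z>0$, expanding the square turns this integral into
\[(e^{zh}+1)\Gamma(2d+1)z^{-2d-1}-2z^{-a}h^d\int_0^\infty t^d\Big(1+\frac t{zh}\Big)^de^{-t}\,dt.\]
Both expressions are analytic for $\operatorname{Re}z>0$ and continuous up to $z=2\pi il$, which gives (\ref{Vhat}). Differentiation under the integral gives $c_k=\binom dk(d+1)\cdots(d+k)$. As $|1-ity|\geq1$, it also shows that $|\phi^{(k)}|$ is largest at $0$ for $k\geq1$. Finally $|c_k|=d\frac{k+d}k(k-1)!\prod_{1\le j<k}(1-d^2/j^2)$, and the product lies in $[\frac2\pi,1]$.
\end{proof}

\begin{lemma}\label{weights}
There is an integer $\Lambda\geq8$ such that, for all large $N$ and all $d\in(0,\frac12)$, the $h_j$ are distinct, (\ref{system}) has a unique real solution, and
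\[|b_j^0|\le6j^2,\qquad\|b(d)-b^0\|_1\le12n^32^{-n},\]
\begin{equation}\label{small}\Big|\sum_jb_j(d)\phi_d\Big(\frac1{2\pi lh_j}\Big)\Big|\le\frac1N\quad\mbox{for all }l\in\Z\setminus\{0\}.\end{equation}
As $N\to\infty$, we have $b_j^0\to2(-1)^{j-1}j^2$ and $\sum_jb_j^0x_j^{-a}\to s_d$, where $s_d\in(0,\infty)$ depends only on $d$.
\end{lemma}
\begin{proof}
In this proof $C$ is absolute and does not depend on $\Lambda$.

1. We have $j^2\le x_j\le2j^2$. For $k\neq j$,
\[\varepsilon_{kj}:=\Big|\frac T{k^2}-\frac T{j^2}\Big|^{-1}\le\frac{j^2}T\Big(1+\frac j{|k-j|}\Big)\le\frac14,\qquad\sum_{k\neq j}\varepsilon_{kj}\le\frac18+\frac{j^2}{4n}.\]
So the $h_j$ are distinct. Moreover,
\[\prod_{k\ne j}\frac{k^2}{|k^2-j^2|}=\frac{2\,n!^2}{(n-j)!(n+j)!}\le2e^{-j^2/(2n)},\]
and therefore
\[\frac{|b_j^0|}{x_j}=\prod_{k\neq j}\frac{h_j}{|h_j-h_k|}\le2e^{-j^2/(2n)}\prod_{k\ne j}(1-\varepsilon_{kj})^{-1}\le3.\]
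Put $z_j:=x_j/n^2\le2$ and $\mu_k(b):=\sum_jb_jz_j^k$. The last bound gives $\prod_{k\neq j}|z_k-z_j|\geq\frac13\prod_{k\neq j}z_k\geq\frac13e^{-2n}$. Hence the Lagrange polynomials of the nodes $z_j$ have coefficients at most $C^n$, so that
\begin{equation}\label{vdm}\|b\|_1\le C^n\max_{0\le k<n}|\mu_k(b)|,\qquad b\in\R^n.\end{equation}
We also record the partial fraction expansion
\begin{equation}\label{pf}\Pi_n(t):=\prod_{j=1}^n\Big(1+\frac t{x_j}\Big)^{-1}=\sum_{j=1}^n\frac{b_j^0}{x_j+t}.\end{equation}
Expanding it at $t=\infty$ shows that $\mu_k(b^0)=0$ for $k\le n-2$.

2. Let $\Phi_b(y):=\sum_jb_j\phi(y/h_j)$. Since $1/h_j=z_j/(\Lambda n)$,
\begin{equation}\label{Phi}\frac{\Phi_b^{(k)}(0)}{k!}=\frac{(-i)^kc_k\mu_k(b)}{(\Lambda n)^k},\qquad\frac{\|\Phi_b^{(k)}\|_\infty}{k!}\le2d\Big(\frac2\Lambda\Big)^k\|b\|_1,\end{equation}
the inequality being valid for $1\le k\le n$. Write $\Phi_b=P_b+R_b$, where $P_b$ is the Taylor polynomial of degree $2m-1$ at $0$. Let $\mathcal I$ denote Lagrange interpolation at the $2m$ points $\pm1/(2\pi l)$, $1\le l\le m$. Both $P_b$ and $\mathcal IR_b$ lie in the real space $\mathcal P$ of polynomials of degree less than $2m$ with $P(-y)=\overline{P(y)}$ for $y\in\R$. Put
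\[\mathcal E':=\{b:\mu_k(b)=0\mbox{ for }2m\le k\le n-2\},\qquad\mathcal E:=\{b\in\mathcal E':\mu_{n-1}(b)=0\}.\]
By (\ref{Phi}), $b\mapsto P_b$ is a bijection from $\mathcal E$ onto $\mathcal P$. So $P_{Ab}=-\mathcal IR_b$ defines a linear map $A:\mathcal E'\to\mathcal E$.

For $b\in\mathcal E'$, the derivatives of $R_b$ of order less than $4m$ vanish at $0$, and $R_b^{(4m)}=\Phi_b^{(4m)}$. By Taylor's formula, $|R_b^{(k)}|/k!\le C^nd\Lambda^{-4m}\|b\|_1$ on $[-1,1]$ for $k<2m$. By Newton's interpolation formula, the coefficients of $\mathcal IR_b$ obey a bound of the same form. For $k<2m$, (\ref{ck}) gives $(\Lambda n)^k/|c_k|\le2ne^n\Lambda^{2m}/d$. With (\ref{Phi}) and (\ref{vdm}) we arrive at
\[\|Ab\|_1\le C^n\Lambda^{-2m}\|b\|_1\le2^{-n}\|b\|_1\]
for a suitable $\Lambda$, because $n\le5m$. As $P_{b^0}=0$, the system (\ref{system}) is equivalent to $b\in\mathcal E'$, $b=b^0+Ab$. Its unique solution is $\sum_{k\geq0}A^kb^0$, and the bound for $b(d)-b^0$ follows.

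3. For $b=b(d)$ we have $\mathcal I\Phi_b=0$. For $|l|>m$, the remainder formula for interpolation and (\ref{Phi}) give
\[\Big|\Phi_b\Big(\frac1{2\pi l}\Big)\Big|\le\frac{\|\Phi_b^{(2m)}\|_\infty}{(2m)!}\prod_{k=1}^m\frac1{k^2}\le\frac{\|b\|_1}{m!^2}=N^{-2+o(1)}.\]
This proves (\ref{small}).

4. For fixed $j$ we have $x_j\to j^2$, so the limit of $b_j^0$ follows from its product form by dominated convergence. From $x^{-a}=\frac{\sin\pi d}{\pi d}\int_0^\infty t^{-d}(x+t)^{-2}\,dt$ and (\ref{pf}) we get
\[\sum_jb_j^0x_j^{-a}=\frac{\sin\pi d}{\pi d}\int_0^\infty t^{-d}\,\Pi_n(t)\sum_j\frac1{x_j+t}\,dt.\]
The integrand is at most $Ct^{-d}/(1+t)$. It converges to the positive function obtained by putting $x_j=j^2$ and $n=\infty$, and this defines $s_d$.
\end{proof}

Let $\sigma_0B$ be the Gaussian part and $\tilde{\mathcal N}$ the compensated jump measure of $L$, and put $\mu(dx):=\sigma_0^2\delta_0(dx)+x^2\nu(dx)$. For $k\in L^2(ds\otimes\mu)$ let
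\[M(k):=\sigma_0\int k(s,0)\,dB_s+\iint k(s,x)x\,\tilde{\mathcal N}(ds,dx).\]
It\^o's product rule separates a non-diagonal and a diagonal part:
\begin{equation}\label{ito}M(k_1)M(k_2)=\E[M(k_1)M(k_2)]+I(k_1\otimes k_2)+\iint k_1k_2\,x^2\,d\tilde{\mathcal N}.\end{equation}
Here $I(K)$ is the sum of the two iterated integrals of $K$. It satisfies $\E[I(K)I(K')]=\langle K,K'+K'^{\top}\rangle$, where $\top$ exchanges the two arguments. For bounded $\varphi$ we write
\[D(\varphi):=\frac1N\int_0^N\!\!\int\varphi(-s)x^2\,\tilde{\mathcal N}(ds,dx).\]
The generality of the next lemma will be needed in section 3.

\begin{lemma}\label{lln}
Assume $\E|L_1|^p<\infty$ for some $p>2$. There are $C$ and $\vartheta\in(0,\frac12)$ such that $\E|D(\varphi)|\le CN^{-\vartheta}\|\varphi\|_\infty$ and
\[\E\Big|\frac1N\sum_{t=1}^NX_{t+h}Y_t-\E[X_hY_0]\Big|\le CN^{-\vartheta}\|Y_0\|_2\]
for all $h\in\Z$ and all sequences of the form $Y_t=y_0+M(k(t-\cdot,\cdot))$ with $y_0\in\R$ and $k\in L^2(ds\otimes\mu)$.
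\end{lemma}
\begin{proof}
The constant $y_0$ contributes at most $C|y_0|N^{d-1/2}$, so let $y_0=0$. Removing from $X_t$ the compensated jumps with $|x|>N^{1/4}$ changes it by at most $CN^{-(p-2)/8}$ in $L^2(\PP)$. By the Cauchy--Schwarz inequality we may assume that this has been done. Now apply (\ref{ito}). The average of the non-diagonal parts has variance at most
\[\frac2{N^2}\sum_{t,t'=1}^N\gamma(t-t')\|Y_0\|_2^2\le CN^{2d-1}\|Y_0\|_2^2.\]
The average of the diagonal parts has variance at most
\[\frac{N^{1/2}}{N^2}\iint\Big(\sum_{t=1}^Nf(t+h-s)k(t-s,x)\Big)^2ds\,\mu(dx)\le N^{-1/2}\|G_0\|_\infty\|Y_0\|_2^2.\]
In $D(\varphi)$, the jumps with $|x|\le N^{1/4}$ contribute a variance of at most $N^{-1/2}\|\varphi\|_\infty^2$. The others contribute an $L^1$-norm of at most $CN^{-(p-2)/4}\|\varphi\|_\infty$.
\end{proof}

We now decompose $Q(h)$. Put $q_d:=\gamma(0)(2^{2d+1}-1)(2^{2d+1}-4)\neq0$ and
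\[U_h^d:=V_{4h}-5V_{2h}+4V_h-q_dh^{2d+1},\qquad\omega(\xi):=5\cos2\xi-4\cos\xi-\cos4\xi.\]
The function $U_h^d$ has mean zero, and $\omega(\xi)\sim-\frac{15}2\xi^4$ as $\xi\to0$.

\begin{lemma}\label{decomp}
For $1\le h,h'\le2T$ we have
\[Q(h)=q_dh^{2d+1}(1+D(1))+D(U_h^d)+I_h+E_h,\]
where $\E|E_h|\le n^C/N$ and the non-diagonal part $I_h$ satisfies
\begin{equation}\label{cov}N\,\E[I_hI_{h'}]=4\pi\int_{-\pi}^\pi\omega(h\lambda)\omega(h'\lambda)S(\lambda)^2\,d\lambda+O(n^C/N).\end{equation}
In particular, $\|I_h\|_2\le Ch^{2d+3/2}N^{-1/2}$.
\end{lemma}
\begin{proof}
Write $Q(h)=\sum_{0\le j<4h}w_j\hat\gamma_N(j)$. Then $\sum_jw_j\cos j\lambda=\omega(h\lambda)/(1-\cos\lambda)$, so $\sum_jw_j=0$. Thus $Q(h)=\frac1N\sum_{t=1}^NX_tY_t$, where $Y_t:=\sum_jw_jX_{t+j}$ has the kernel
\begin{equation}\label{kh}k_h:=\sum_jw_jf(\cdot+j),\qquad|k_h(t)|\le n^C(1+|t|)^{d-2}.\end{equation}
We have $\E[Q(h)]=q_dh^{2d+1}$. By (\ref{ito}), the diagonal part of $Q(h)$ has the integrand $\frac1N\sum_{t=1}^N(fk_h)(t-s)$. We replace it by
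\[\frac1N1_{[0,N]}(s)\sum_{t\in\Z}(fk_h)(t-s)=\frac1N1_{[0,N]}(s)\big(U_h^d(-s)+q_dh^{2d+1}\big).\]
For fixed $y=t-s$, the conditions $1\le t\le N$ and $0\le s\le N$ disagree for at most $2(1+|y|)$ integers $t$. So the error satisfies $\E|E_h|\le\frac4N\int(1+|y|)|fk_h|(y)\,dy\le n^C/N$.

If $Y'$ belongs to $h'$, then
\[N\,\E[I_hI_{h'}]=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\big(\gamma(k)\E[Y_0Y_k']+\E[X_0Y_k']\E[Y_0X_k]\big).\]
The $r$-th differences of $\gamma$ are $O(|k|^{2d-1-r})$, so the last bracket is at most $n^C(1+|k|)^{4d-4}$ in modulus. As $4d-3<-1$, we may drop the factor $1-|k|/N$ and sum over $\Z$, at the cost $O(n^C/N)$. Parseval's identity then gives (\ref{cov}). The final claim follows from $S(\lambda)\le C|\lambda|^{-2a}$ and $|\omega(\xi)|\le C\min(1,\xi^4)$.
\end{proof}

Put $v_j^0:=b_j^0x_j^d$ and
\[\Xi_r:=\sqrt{\frac NT}\,(rT)^{-2d-1}\sum_{j=1}^nv_j^0I_{rh_j}\quad(r=1,2),\qquad\Xi:=\frac{\Xi_2-\Xi_1}{2q_ds_d\log2}.\]

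\begin{lemma}\label{clt}
The variables $\Xi_r$ are bounded in $L^2(\PP)$, and $\Xi\stackrel{d}{\rightarrow}N(0,\tau_d^2)$. Here, with $\Omega(\xi):=2\sum_{j\geq1}(-1)^{j-1}j^{2a}\omega(\xi/j^2)$,
\begin{equation}\label{tau}\tau_d^2:=\frac{\Gamma(a)^4}{\pi(q_ds_d\log2)^2}\int_\R\big(2^{-2d-1}\Omega(2\xi)-\Omega(\xi)\big)^2|\xi|^{-4a}\,d\xi\in(0,\infty).\end{equation}
\end{lemma}
\begin{proof}
By Lemmas \ref{weights} and \ref{decomp}, the $j$-th term of $\Xi_r$ has $L^2$-norm at most $Cj^{2+2d}j^{-4d-3}=Cj^{-1-2d}$. This is summable, so the limit of $\Var(\Xi)$ can be computed term by term. Substituting $\lambda=\xi/T$ in (\ref{cov}) gives the finite limit (\ref{tau}). It is positive because $\Omega(\xi)/\xi^4\to-15\sum_j(-1)^{j-1}j^{2d-6}\neq0$ as $\xi\to0$.

By (\ref{kh}), $\Xi=I(K)$ with
\[K(s,s')=N^{-1/2}\sum_{t=1}^Nf(t-s)k(t-s'),\qquad|k(t)|\le n^C(1+|t|)^{d-2}.\]
That is, $\Xi=\int Z_s\,dL_s$, where $Z_s=\int A(s,s')\,dL_{s'}$ and $A=(K+K^\top)1_{\{s'<s\}}$. We have seen that $\|A\|^2_{L^2(\R^2)}\to\tau_d^2$. Removing the compensated jumps above a level $y$ from $L$ changes $\Xi$ by a term whose $L^2$-norm tends to zero as $y\to\infty$, uniformly in $N$. It therefore suffices to prove asymptotic normality when $L$ has bounded jumps.

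The Gram matrices of the families $(f(t-\cdot))_{1\le t\le N}$ and $(|k(t-\cdot)|)_{1\le t\le N}$ have norms at most $CN^{2d}$ and $n^C$. Also $\sum_tf(t-s)^2\le C$ and $\sum_tk(t-s)^2\le n^C$. Consequently the operator norm of $|A|$, the supremum of $|A|$, and the $L^2$-norms of all sections $A(s,\cdot)$ and $A(\cdot,s')$ are at most $\varepsilon:=n^CN^{d-1/2}\to0$. The formula for fourth moments of L\'evy integrals (Lemma 4.1 in \cite{NP}) yields
\[\int\E[Z_s^4]\,ds\le C\int\big(\|A(s,\cdot)\|_2^4+\|A(s,\cdot)\|_4^4\big)\,ds\le C\varepsilon^2,\]
\[\Var\Big(\int Z_s^2\,ds\Big)\le C\|AA^*\|_{HS}^2+C\int\|A(\cdot,s')\|_2^4\,ds'\le C\varepsilon^2.\]
So the predictable variation of the martingale $\int Z_s\,dL_s$ converges in $L^2(\PP)$ to a constant, and the expected sum of the fourth powers of its jumps tends to zero. These two conditions imply that its terminal value is asymptotically normal, see \cite{Hae}.
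\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\mathcal J:=\{e:|e-d|\le N^{-\vartheta/2}\}$. By Lemma \ref{lln}, $\PP[\hat d^{(0)}\in\mathcal J]\to1$. The stochastic order symbols below are uniform in $e\in\mathcal J$. Since $n=o(\log N)$, Lemma \ref{weights} gives
\begin{equation}\label{vj}v_j(e)=v_j^0+O(n^C2^{-n}),\qquad s_N(e):=\sum_jv_j(e)x_j^{-2d-1}\to s_d.\end{equation}

Let $r\in\{1,2\}$. The first term of (\ref{Vhat}) does not depend on $h$, so it cancels in $U_h^e$. As $v_j(e)h_j^e=T^eb_j(e)$, the bound (\ref{small}) for $rl$, $2rl$ and $4rl$ shows that the $l$-th Fourier coefficient of $\sum_jv_j(e)U^e_{rh_j}$ is at most $n^CN^{-1}|l|^{-1-e}$. Hence
\[\Big\|\sum_jv_j(e)U^e_{rh_j}\Big\|_\infty\le n^C/N.\]
Differentiating the series for $V_h$ twice in $d$, we find $\|U_h^d-U_h^e-(d-e)\partial_dU_h^d\|_\infty\le n^C(e-d)^2$ and $\|\partial_dU_h^d\|_\infty\le n^C$ for $h\le2T$. We apply Lemma \ref{lln} to the $2n$ functions $\partial_dU^d_{rh_j}$. For the other terms we use the pathwise bound $|D(\varphi)|\le(2+D(1))\|\varphi\|_\infty$. This gives
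\[\sum_jv_j(e)D(U^d_{rh_j})=O_\PP(n^C/N)+O_\PP(N^{-\vartheta/3})|e-d|.\]
Together with Lemma \ref{decomp} and (\ref{vj}), we obtain
\begin{multline*}(rT)^{-2d-1}\sum_jv_j(e)Q(rh_j)\\=q_d(1+D(1))s_N(e)+\sqrt{T/N}\,(\Xi_r+o_\PP(1))+O_\PP(N^{-\vartheta/3})|e-d|.\end{multline*}
The first term on the right does not depend on $r$ and tends to $q_ds_d\neq0$ in probability. Taking the logarithm of the ratio, we find
\begin{equation}\label{F}F(e)-d=\sqrt{T/N}\,(\Xi+o_\PP(1))+O_\PP(N^{-\vartheta/3})|e-d|.\end{equation}
So, with probability tending to one, $F$ maps $\mathcal J$ into itself and
\[|\hat d^{(n-1)}-d|\le O_\PP(\sqrt{T/N})+N^{-(n-1)\vartheta/4}.\]
One more application of (\ref{F}) gives $\hat d_N-d=\sqrt{T/N}\,(\Xi+o_\PP(1))$. Both claims now follow from Lemma \ref{clt}.
\end{proof}

\section{Theorem for arbitrary estimators}
We now show that the logarithmic factor is not caused by our choice of estimator. The L\'evy process is fixed and may be known. Given $\eta>0$, let $H:=\lfloor N^\eta\rfloor$, and let $\mathcal L_{N,d}$ be the law of $(\hat\rho_N(1),\dots,\hat\rho_N(H))$ for the process $X^d$.

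\begin{theorem}\label{lower}
Let $d\in(0,\frac12)$. Assume that $\sigma_0>0$ and $\E|L_1|^p<\infty$ for some $p>2$. Then there is an $\eta>0$ such that
\[\|\mathcal L_{N,d+\delta_N}-\mathcal L_{N,d}\|_{TV}\to0\mbox{ as }N\to\infty\]
in each of the following two cases:

(a) $y\mapsto\nu(\{|x|>y\})$ is regularly varying with index $-\alpha$, where $\alpha\in(2,4)$, and $\delta_N=o(r_N)$;

(b) $\E[L_1^4]=\infty$ and $\delta_N=O(N^{-1/2})$.
\end{theorem}

\begin{remark}
The condition on $\nu$ in (a) holds if $L_1$ is regularly varying with index $\alpha$ and has balanced tails, see Proposition 3.1 in \cite{HL}.
\end{remark}

We imitate a change of $d$ by two changes of $L$ that cannot be detected. Moving the large jumps slightly adds a mixture of the sequences $(G_h(s))_h$ to the autocovariance. Adding a small drift to the Gaussian part changes the spectral density by a small factor. The following lemma divides the work between the two, and it is the source of the rate $r_N$. The letters $n$ and $T$ take new values in this section.

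\begin{lemma}\label{approx}
There is a constant $C_1$ such that for every large integer $n$ there are a real $1$-periodic trigonometric polynomial $\theta$ and a real even function $u$ on $[-\pi,\pi]$ with
\begin{equation}\label{split}\gamma(0)\,\partial_d\rho(h)=\int_0^1G_h(s)\theta(s)\,ds+\int_{-\pi}^\pi\cos(h\lambda)u(\lambda)g(\lambda)\,d\lambda,\quad h\in\Z,\end{equation}
and $\|\theta\|_\infty\le n^{C_1n}$, $\|u\|_2\le Cn^{-3/2}$, and $\|u\|_q\le C_q$ for every $q\in[2,\infty)$.
\end{lemma}
\begin{proof}
We apply $\Sigma$ and divide by $2\gamma(0)$. It then suffices to find $\theta$ and $u$ with
\begin{equation}\label{goal}h^{2d+1}\log h=\int_0^1V_h\theta\,ds+\int_{-\pi}^\pi(1-\cos h\lambda)uS\,d\lambda,\qquad h\geq1.\end{equation}
Put $T:=n^3/11$. A smooth function is called a symbol of order $\beta$ if its $k$-th derivative is $O((1+|y|)^{\beta-k})$ for every $k$. Away from the origin, its Fourier transform is smooth and rapidly decreasing with all derivatives. For $\beta>-1$ it is $O(|\xi|^{-1-\beta})$ near the origin; see Chapter VI, \S4 in \cite{St}.

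1. Let $\chi$ be smooth and even, supported in $(-1,1)$ and equal to $1$ near $0$. For $\beta>0$ the function $(1-\chi(t))|t|^{\beta-1}$ is a symbol, and so is its derivative in $\beta$. Hence
\[\int_0^1t^{\beta-1}\chi(t)\cos(t\xi)\,dt-\Gamma(\beta)\cos(\pi\beta/2)\,\xi^{-\beta}\]
and its derivative in $\beta$ decrease rapidly as $\xi\to\infty$, with all derivatives in $\xi$. Take $\beta=2a$ and note that $\cos\pi a\neq0$. We find constants $A_1,A_2$ such that the entire function
\[\psi(r):=\int_0^1t^{2a-1}(A_1+A_2\log t)\chi(t)\cos(t\sqrt r)\,dt\]
has the property that $\psi(r)+r^{-a}\log r$ decreases rapidly as $r\to\infty$, with all derivatives. Thus
\[E(y):=|y|^{2d+1}\log|y|-|y|^d\psi(1/|y|)\]
vanishes to infinite order at $0$, and $E''$ is a symbol of order $2d-1+\varepsilon$ for every $\varepsilon>0$. The Fourier transform of $E''$ is integrable on $\R\setminus\{0\}$. It has no part supported at the origin, because $E''$ vanishes at infinity. Integrating the inversion formula twice, we get
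\[E(y)=\int_\R(1-\cos y\xi)\,e(\xi)|\xi|^{-2a}\,d\xi,\qquad|e(\xi)|\le C_\varepsilon\min(|\xi|^{-\varepsilon},|\xi|^{-1}),\]
with $e$ real and even. Rescaling and periodising gives
\[T^{2d+1}E(h/T)=\int_{-\pi}^\pi(1-\cos h\lambda)u_1S\,d\lambda,\qquad u_1(\lambda):=\frac1{S(\lambda)}\sum_{j\in\Z}\frac{e(T(\lambda+2\pi j))}{|\lambda+2\pi j|^{2a}}.\]
Since $|u_1(\lambda)|\le C_\varepsilon\min(|T\lambda|^{-\varepsilon},|T\lambda|^{-1})$, we have $\|u_1\|_q\le C_qT^{-1/q}$. By the definition of $E$,
\begin{equation}\label{three}h^{2d+1}\log h=h^{2d+1}\log T+T^{2d+1}E(h/T)+T^ah^d\psi(T/h).\end{equation}

2. For $k\geq1$, Poisson's integral for Bessel functions shows that the $k$-th derivative of $\cos\sqrt r$ is a multiple of $\int_0^1(1-t^2)^{k-1}\cos(t\sqrt r)\,dt$. On $[0,\infty)$ its modulus is therefore largest at $0$, where it equals $k!/(2k)!$. So the divided differences of order $k$ of $x\mapsto\psi(Tx)$ on $[0,1]$ are at most $CT^k/(2k)!$.

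Let $P$ be the polynomial of degree at most $n+1$ that interpolates $\psi(Tx)$ at $1,\frac12,\dots,\frac1n$ and twice at $0$. By Newton's formula, its coefficients are at most $n^{Cn}$. Since $n!(2n)!\geq(4n^3/e^3)^n$, we have for all integers $h\geq1$
\begin{equation}\label{interp}|\psi(T/h)-P(1/h)|\le\frac{CT^{n+2}}{n!\,(2n+4)!}\,h^{-2}\le CT^22^{-n}h^{-2}.\end{equation}

3. Put $\tilde\phi(y):=\phi(y)-2^d\phi(y/2)$. For $l\geq1$ and $z=2\pi il$, (\ref{Vhat}) gives
\begin{equation}\label{reach}h^d\tilde\phi\Big(\frac1{2\pi lh}\Big)=\int_0^1V_h(s)\,\frac{2^d(2z)^ae^{-2zs}-z^ae^{-zs}}{2\Gamma(a)}\,ds.\end{equation}
By (\ref{ck}), the Taylor coefficients $\tilde c_k=(-i)^kc_k(1-2^{d-k})$ of $\tilde\phi$ are bounded away from $0$. Let $l_0:=n^{A_3}$ with an integer $A_3$ to be chosen. For $x\in[0,1]$ and $j=1,\dots,3n$, (\ref{ck}) also gives
\[\tilde\phi\Big(\frac x{2\pi l_0j}\Big)=\sum_{k<3n}\tilde c_k\Big(\frac x{2\pi l_0}\Big)^kj^{-k}+O\big((3n)!\,(x/l_0)^{3n}\big).\]
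The points $1/j$ are $(3n)^{-2}$-separated, so the inverse of the Vandermonde matrix $(j^{-k})$ has entries at most $n^{Cn}$. We solve for $x^k$ with $k\le n+1$ and insert the result in $P$. This gives numbers $\beta_j$ with $|\beta_j|\le n^{Cn}l_0^{n+1}$ and
\[\Big|P(x)-\sum_{j=1}^{3n}\beta_j\tilde\phi\Big(\frac x{2\pi l_0j}\Big)\Big|\le n^{Cn}l_0^{-n}x^2,\]
where $C$ does not depend on $A_3$. Choose $A_3\geq C+1$, put $x=1/h$, use (\ref{reach}) and take real parts. We obtain a real trigonometric polynomial $\theta_1$ with
\[\|\theta_1\|_\infty\le n^{C'n},\qquad\Big|h^dP(1/h)-\int_0^1V_h\theta_1\,ds\Big|\le2^{-n}h^{d-2}.\]

4. Let $\theta:=\gamma(0)^{-1}\log T+T^a\theta_1$. By (\ref{three}) and (\ref{interp}), the left side of (\ref{goal}) exceeds the right side, taken with $u=u_1$, by a remainder $R(h)$ with $\sum_{h\geq1}|R(h)|\le n^C2^{-n}$. The function
\[u:=u_1-\frac1{\pi S(\lambda)}\sum_{j\geq1}R(j)\cos j\lambda\]
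therefore satisfies (\ref{goal}) exactly. It has the required norms because $S\geq c$.
\end{proof}

From now on the assumptions of Theorem \ref{lower} are in force, $\delta:=\delta_N$, $\eta<\frac16$, and $N$ is large. Put
\[m_4:=\int_{1<|x|\le H}x^4\,\nu(dx)\le H^2,\]
and let $n$ be the largest integer with $n^{(C_1+2)n}\le\sqrt{m_4}$. In case (b), $n\to\infty$. In case (a), $m_4\geq(H/2)^4\nu(\{H/2<|x|\le H\})\geq N^c$, so that $n\geq c\log N/\log\log N$. With $\theta$ and $u$ from Lemma \ref{approx}, we have in both cases
\begin{equation}\label{sizes}\delta=o(n^{3/2}N^{-1/2}),\qquad|\delta|\le HN^{-1/2},\qquad\|\theta\|_\infty\le n^{-2n}\sqrt{m_4}\le H.\end{equation}
Write $\theta=\bar\theta+\theta_0$, where $\bar\theta$ is constant and $\theta_0$ has mean zero.

The first change of $L$ moves jumps. For $1<|x|\le H$, let $\pi_x$ be the inverse of the map
\[s\mapsto s+\frac{\delta x^2}{m_4}\int_0^s\theta_0(-r)\,dr.\]
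It fixes the integers, commutes with integer shifts, and satisfies $|\pi_x'-1|\le CH^2|\delta|\to0$. We move each jump of such a size $x$ from its time $s>0$ to the time $\pi_x(s)$. This adds to $X_t$ the term
\[Z_t:=\sum_{s>0,\ 1<|\Delta L_s|\le H}\Delta L_s\big(f(t-\pi_{\Delta L_s}(s))-f(t-s)\big).\]

The second change adds a drift. Let $\xi_j:=L_{j+1}-L_j$ and $\bar f(t):=\int_0^1f(t-s)\,ds$. For a real square summable sequence $\kappa=(\kappa_k)_{k\geq0}$, we add to $L$ a drift with slope $\sum_k\kappa_k\xi_{j-k}$ on each interval $[j,j+1]$, $j\geq0$. This adds to $X_t$ the term
\[W_t^\kappa:=\sum_{j=0}^{t-1}\bar f(t-j)\sum_{k\geq0}\kappa_k\xi_{j-k}.\]

\begin{lemma}\label{hidden}
Restricted to $1\le t\le N+H$, the laws of $X+W^\kappa$ and of $X+Z+W^\kappa$ are within $C\sqrt N\|\kappa\|_2+o(1)$ of the law of $X$ in total variation. The bound for $X+W^\kappa$ does not depend on $d$, and the $o(1)$ does not depend on $\kappa$.
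\end{lemma}
\begin{proof}
We have $X_t=\int_{-\infty}^0f(t-s)\,dL_s+\int_0^tf'(t-s)L_s\,ds$. So it suffices to compare the laws of $L$ on $(-\infty,N+H]$. We add the drift first and move the jumps afterwards. By the triangle inequality, and because measurable maps do not increase total variation, the two changes can be treated separately. By Pinsker's inequality it is enough to bound relative entropies.

For the drift we may assume $|\kappa_0|\le\frac12$. Condition on $(L_s)_{s\le0}$, on the jumps, and on the Brownian bridges of $B$ over the unit intervals. None of these is changed. The $\xi_j$, $j\geq0$, are then independent and $N(\zeta_j,\sigma_0^2)$, where $\zeta_j$ is the increment of the compensated jump part. Given its predecessors, the $j$-th changed increment is normal with variance $(1+\kappa_0)^2\sigma_0^2$ and mean $\zeta_j+\kappa_0\zeta_j+\sum_{k\geq1}\kappa_k\xi_{j-k}$. The shift of the mean has second moment at most $\|\kappa\|_2^2$. By the chain rule, the relative entropy is at most $CN\|\kappa\|_2^2$.

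The moved jumps form a Poisson process whose intensity is multiplied by $1+\delta x^2\theta_0(-s)/m_4$ on $[0,N+H]\times\{1<|x|\le H\}$. Since $(1+y)\log(1+y)-y\le y^2$, the relative entropy is at most $(N+H)\delta^2\|\theta_0\|_\infty^2/m_4$. This tends to zero by (\ref{sizes}).
\end{proof}

We next compute how these changes act on the sample autocovariances. Define the symmetric bilinear map
\[\mathcal B(Y,Y'):=\Big(\frac1{2N}\sum_{t=1}^N(Y_tY'_{t+h}+Y'_tY_{t+h})\Big)_{0\le h\le H}.\]
We say that $(Y_t)_{t\geq1}$ has \emph{size} $\varepsilon$ if there is a stationary sequence $Y^\circ$ of the form in Lemma \ref{lln} with $\|Y_0^\circ\|_2\le\varepsilon$ and $\|Y_t-Y_t^\circ\|_2\le\varepsilon t^{-\vartheta}$. We call the vector $(\E[X_0Y_h^\circ+Y_0^\circ X_h])_{0\le h\le H}$ its \emph{effect}. If $Y$ and $Y'$ have sizes $\varepsilon$ and $\varepsilon'$, then Lemma \ref{lln} and the Cauchy--Schwarz inequality give, in $L^1(\PP)$ and uniformly over the coordinates,
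\begin{equation}\label{bilinear}2\mathcal B(X,Y)=\mbox{effect of }Y+O(\varepsilon N^{-\vartheta}),\qquad\mathcal B(Y,Y')=O(\varepsilon\varepsilon').\end{equation}
Let $\bar g$ be the spectral density of $\bar X_t:=\sum_{j\in\Z}\bar f(t-j)\xi_j$, and put $\hat\kappa(\lambda):=\sum_k\kappa_ke^{-ik\lambda}$. Define $\varsigma>0$ by
\[\varsigma^2:=(1-\delta\bar\theta)\|f_d\|_2^2/\|f_{d+\delta}\|_2^2.\]
In what follows, the exponents in powers $H^C$ do not depend on $\eta$.

\begin{lemma}\label{effects}
We have $cg\le\bar g\le g$. After decreasing $\vartheta$ by an amount depending only on $d$, the following statements hold for some $q<\infty$.

(i) $W^\kappa$ has size $C\|\hat\kappa\|_q$ and effect $\int_{-\pi}^\pi2\cos(h\lambda)\operatorname{Re}\hat\kappa\;\bar g\,d\lambda$.

(ii) $Z$ has size $CH^2|\delta|$ and effect $\delta\int_0^1G_h\theta_0\,ds+O(H^C/N)$.

(iii) $\varsigma X^{d+\delta}-X$ has size $CH|\delta|$ and effect
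\[\delta\int_0^1G_h\theta_0\,ds+\delta\int_{-\pi}^\pi\cos(h\lambda)ug\,d\lambda+O(H^C/N).\]
\end{lemma}
\begin{proof}
The variable $\bar X_t$ is the orthogonal projection of $X_t$ onto the closed linear span of the $\xi_j$. So $g-\bar g$ is the spectral density of $X-\bar X$. The kernel of that process is $O((1+t)^{d-2})$, and therefore $0\le g-\bar g\le C$. This proves $\bar g\geq cg$ near $0$.

Further, $a\bar f(1)=1>2^a-2=a\bar f(2)$, and $f$ decreases on $[1,\infty)$. So all the numbers $p_j:=\bar f(j)-\bar f(j+1)$, $j\geq1$, are positive. For $z=e^{-i\lambda}\neq1$,
\[\operatorname{Re}\Big((1-z)\sum_{j\geq1}\bar f(j)z^{j-1}\Big)=\sum_{j\geq1}p_j(1-\cos j\lambda)\geq p_1(1-\cos\lambda).\]
Hence $\bar g$ is also bounded below away from $0$.

(i) Let $Y^\circ$ be the corresponding sum over all $j<t$. Choose $r\in(\frac1{1-d},2)$ and $\frac1q=\frac1r-\frac12$. The inequalities of H\"older and Hausdorff--Young give, for $t\geq0$,
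\[\|W_t^\kappa-Y_t^\circ\|_2\le C\Big(\sum_{j>t}\bar f(j)^r\Big)^{1/r}\|\hat\kappa\|_q\le C(1+t)^{d-1+1/r}\|\hat\kappa\|_q.\]
The case $t=0$ bounds $\|Y_0^\circ\|_2$. The sequence $Y^\circ$ is $\bar X$ filtered by $\kappa$, and the cross spectral density of $X$ and $\bar X$ is $\bar g$. This gives the effect.

(ii) Let $Y^\circ$ be the corresponding sum over all $s\in\R$. For integer $t$, the difference $f(t-\pi_x(s))-f(t-s)$ is a function $k(t-s,x)$, which vanishes for $s\geq t$. We have
\[|\pi_x(s)-s|\le CH^2|\delta|\operatorname{dist}(s,\Z),\qquad|f'(y)|\operatorname{dist}(y,\Z)\le C(1+|y|)^{d-2}.\]
Hence $|k(y,x)|\le CH^2|\delta|(1+|y|)^{d-2}$. Computing the mean and variance of the Poisson sum over $s\le0$ gives $\|Z_t-Y_t^\circ\|_2\le CH^2|\delta|(1+t)^{d-1}$ for $t\geq0$. This proves the claim on the size. By the substitution $r=\pi_x(s)$, the autocovariance of $X+Y^\circ$ is
\[\gamma(h)+\int_{1<|x|\le H}\frac{\delta x^4}{m_4}\,\nu(dx)\int_\R f(-r)f(h-r)\theta_0(-r)\,dr=\gamma(h)+\delta\int_0^1G_h\theta_0\,ds.\]
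Subtracting $\gamma(h)$ and the autocovariance of $Y^\circ$, which is $O(H^4\delta^2)$, gives the effect.

(iii) This sequence is stationary, and $\|\varsigma f_{d+\delta}-f_d\|_2\le CH|\delta|$. By Taylor's formula, the autocovariance of $\varsigma X^{d+\delta}$ at a lag $h\le H$ is
\[\gamma(h)+\delta\gamma(0)\partial_d\rho(h)-\delta\bar\theta\gamma(h)+O(H^C\delta^2).\]
Now use (\ref{split}) and $\int_0^1G_h\,ds=\gamma(h)$.
\end{proof}

The last lemma will turn a small coupling error into a small distance in total variation.

\begin{lemma}\label{ball}
Let $\Psi$ be a $C^1$-map from the unit ball of $\R^k$ to $\R^k$ with $|\Psi(0)|\le\varepsilon$ and $\|\Psi'-\operatorname{Id}\|\le\varepsilon<1$ everywhere. Then the uniform law on the ball and its image under $\Psi$ are within $(\frac{1+2\varepsilon}{1-\varepsilon})^k-1$ of each other in total variation.
\end{lemma}
\begin{proof}
The map is injective and $|\det\Psi'|\geq(1-\varepsilon)^k$. So both densities vanish outside the ball of radius $1+2\varepsilon$, and both are at most $(1-\varepsilon)^{-k}$ divided by the volume of the unit ball. The distance equals the integral of their maximum minus $1$.
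\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Define $\kappa^*$ by the cosine expansion
\[2\sum_{k\geq0}\kappa_k^*\cos k\lambda=\delta\,u(\lambda)g(\lambda)/\bar g(\lambda).\]
By Lemma \ref{approx} and (\ref{sizes}), $\|\kappa^*\|_2\le C|\delta|n^{-3/2}=o(N^{-1/2})$. By the theorem of M.~Riesz on conjugate functions, $\|\hat\kappa^*\|_q\le C|\delta|$. According to Lemma \ref{effects}, the sequences $Z+W^{\kappa^*}$ and $\varsigma X^{d+\delta}-X$ both have size $H^CN^{-1/2}$, and their effects agree up to $O(H^C/N)$.

Let $\tilde W^\kappa$ be defined like $W^\kappa$ with $d+\delta$ in place of $d$. Put $\varrho:=N^{-(1+\vartheta)/2}$. For $\kappa=(\kappa_0,\dots,\kappa_H)$ with $\|\kappa\|_2\le\varrho$, define
\[Y^\kappa:=X+Z+W^{\kappa^*+\kappa},\qquad\tilde Y^\kappa:=\varsigma(X^{d+\delta}+\tilde W^\kappa),\]
\[\Psi(\kappa):=\mathcal B(Y^\kappa,Y^\kappa),\qquad\tilde\Psi(\kappa):=\mathcal B(\tilde Y^\kappa,\tilde Y^\kappa).\]
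By (\ref{bilinear}),
\begin{equation}\label{close0}\E|\Psi(0)-\tilde\Psi(0)|\le H^CN^{-1/2-\vartheta}.\end{equation}

Let $e_k$ be the $k$-th unit sequence. The partial derivatives of $\Psi$ and $\tilde\Psi$ in $\kappa_k$ are $2\mathcal B(Y^\kappa,W^{e_k})$ and $2\mathcal B(\tilde Y^\kappa,\varsigma\tilde W^{e_k})$. They are affine in $\kappa$, and $\|\varsigma\tilde W_t^{e_k}-W_t^{e_k}\|_2\le CH|\delta|$. So (\ref{bilinear}) and Lemma \ref{effects} give
\begin{equation}\label{close1}\E\sup_{\|\kappa\|_2\le\varrho}\big(\|\Psi'(\kappa)-J\|+\|\tilde\Psi'(\kappa)-J\|\big)\le H^CN^{-\vartheta},\end{equation}
where $J_{hk}:=2\int_{-\pi}^\pi\cos(h\lambda)\cos(k\lambda)\bar g\,d\lambda$ for $0\le h,k\le H$. Since $\bar g\geq c$, we have $\|J^{-1}\|\le C$.

By (\ref{close0}) and (\ref{close1}), the two maps
\[y\mapsto\varrho^{-1}J^{-1}(\Psi(\varrho y)-\Psi(0)),\qquad y\mapsto\varrho^{-1}J^{-1}(\tilde\Psi(\varrho y)-\Psi(0))\]
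satisfy the bounds of Lemma \ref{ball} with $\varepsilon=O_\PP(H^CN^{-\vartheta/2})$. We fix $\eta$ so small that $(H+1)\varepsilon\to0$ in probability.

Now let $\kappa$ be uniformly distributed on the ball of radius $\varrho$ and independent of $L$. Given $L$, the laws of $\Psi(\kappa)$ and $\tilde\Psi(\kappa)$ are both within $o_\PP(1)$ of the law of $\Psi(0)+J\kappa$. Hence their unconditional laws are within $o(1)$ of each other. On the other hand, $\|\kappa^*\|_2+\varrho=o(N^{-1/2})$. By Lemma \ref{hidden}, these two laws are therefore within $o(1)$ of the laws of $\mathcal B(X^d,X^d)$ and $\varsigma^2\mathcal B(X^{d+\delta},X^{d+\delta})$, respectively. Dividing by the coordinate $h=0$ removes the factor $\varsigma^2$ and proves the theorem.
\end{proof}

\section{Remarks}
The two theorems together identify the minimax rate.

\begin{coro}
Let $L$ be as in Theorem \ref{lower} (a), and let $\mathcal D\subset(0,\frac12)$ be a compact interval of positive length. For small $\eta>0$ put
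\[\mathcal R_N(y):=\inf_{\tilde d}\sup_{d\in\mathcal D}\PP\big[|\tilde d-d|\geq yr_N\big],\]
where $\tilde d$ runs through all measurable functions of $\hat\rho_N(1),\dots,\hat\rho_N(\lfloor N^\eta\rfloor)$. Then
\[\lim_{y\to\infty}\limsup_{N\to\infty}\mathcal R_N(y)=0\qquad\mbox{and}\qquad\lim_{y\to0}\liminf_{N\to\infty}\mathcal R_N(y)\geq\frac12.\]
\end{coro}
\begin{proof}
The first claim follows from Theorem \ref{upper}. Fix an interior point $d$ of $\mathcal D$ and take $\eta$ from Theorem \ref{lower}. If the second claim fails, there are $\varepsilon>0$, a sequence $y_N\to0$ and, for infinitely many $N$, estimators whose error is less than $y_Nr_N$ with probability at least $\frac12+\varepsilon$ throughout $\mathcal D$. With $\delta_N=2y_Nr_N$, this forces $\|\mathcal L_{N,d+\delta_N}-\mathcal L_{N,d}\|_{TV}\geq2\varepsilon$ for these $N$, which contradicts Theorem \ref{lower}.
\end{proof}

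\begin{remark}
If $\E[L_1^4]<\infty$, then $D(\varphi)=O_\PP(N^{-1/2})$. By Lemma \ref{decomp}, the statistic $\frac12\log_2(Q(2)/Q(1))-\frac12$ then estimates $d$ at rate $N^{-1/2}$, locally uniformly, in line with \cite{CL}. Theorem \ref{lower} (b) gives a converse. Among L\'evy processes with a Gaussian part and a moment of some order $p>2$, the first $N^\eta$ sample autocorrelations, with $\eta$ small, permit locally uniform $\sqrt N$-consistent estimation of $d$ if and only if the fourth moment is finite.
\end{remark}

\begin{remark}
No fixed combination of lags removes the stable term of \cite{Sp}, because $G_0,G_1,\dots$ are linearly independent. To see this, suppose that a finite sum $\sum_{h\geq1}v_hV_h$ vanishes. Multiply (\ref{Vhat}) by $z^a$ and let $l\to\infty$. The asymptotic expansion involves the distinct powers $l^{-d}$ and $l^{-k}$, $k\geq0$, and all $c_k$ are non-zero. So $\sum_hv_hh^{d-k}=0$ for every $k\geq0$, and $v=0$. Since $V_1,\dots,V_h$ and $G_0,\dots,G_{h-1}$ have the same span, the claim follows.
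\end{remark}

\begin{remark}
Theorem \ref{upper} covers pure jump processes, including those of \cite{Sp}, and needs no symmetry. The proof of Theorem \ref{lower} uses the Gaussian part, which may be arbitrarily small, in Lemma \ref{hidden}. We have not proved the lower bound for a fixed pure jump process or for lags beyond $N^\eta$. It also says nothing about estimators that use more than the sample autocorrelations. Finally, we have not optimised $\Lambda$ or $\tau_d$. The estimator $\hat d_N$ serves to establish the rate and is not tuned for moderate sample sizes.
\end{remark}

\end{document}
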